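# Limits of link cutting against data injection attacks in randomized gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*—A common defense against data injection in randomized gossip is to repeat the consensus computation, let each node test its neighbors, and cut the links to the suspects. We ask how many instances this takes when the bound on false accusations must hold against arbitrary coalitions of attackers. Consider point-to-point gossip with bounded i.i.d. data on a $d$-regular graph, $d\ge3$, with $T$ expected exchanges per link in each instance. Let the false alarm probability be $(50dT)^{-3}$, and let $T$ be at least a constant multiple of the time a random walk needs to reach the attacker. We prove that $\exp(\Theta(dT))$ instances are then necessary and sufficient to bring the average bias down to $1/10$. Before that point, under any such rule, a single attacker can steer every instance and keep its links. If nodes instead replace a suspect's values by their own initial value, $\Theta(T^2\log T)$ instances suffice for fixed $d$, and no other replacement improves this order.**

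***Index terms*—** data injection attack, attack localization, randomized gossip protocol, lower bound, noisy binary search

## I. Introduction

In gossip averaging, every node passes on a mixture of the values it has received. A normal node next to an insider therefore spreads the insider's data, and can itself look like an attacker. A defense that disconnects suspicious neighbors has to tell the source of a bias from those who relay it.

Gentz, Wai, Scaglione and Leshem [1] showed how to do this when the attackers transmit a target value plus decaying noise. Each node averages a temporal difference over $K$ instances of the algorithm and cuts the links that fail a threshold test. As the run length tends to infinity, both the false alarm rate and the missed localization rate decay exponentially in $K$, whatever the number of attackers [1, Proposition 2].

This paper studies how far that guarantee extends to attackers with arbitrary strategies. We keep the requirement that a link between two normal nodes is rarely closed, and prove three results for point-to-point gossip with bounded data on graphs of minimum degree at least three. First, for runs long enough for an attack to spread and a small enough false alarm rate, one attacker defeats every cutting rule for a number of instances that is exponential in the run length. It can choose a separate target for each instance among the likely data values, even if the data distribution is known. Second, under similar conditions and with an unknown distribution, no other treatment of closed links needs fewer than quadratically many instances. Third, a weighted version of the statistic of [1] matches both bounds on regular graphs of fixed degree. It needs exponentially many instances if it cuts links, and nearly quadratically many if it substitutes the node's initial value. Thus the exponential cost is caused by the cutting itself.

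Later detectors use spatial differences [2], a single instance [3], or neural networks [4], and are designed for specified attacks. Other guarantees rely on a minimum attack strength [5] or on side observations of trust [6]. Known impossibility results concern connectivity [7] or networks with bottlenecks [8]. Closest in spirit is [9], where honest agents following one particular blocking rule for bandits are led to block each other for a very long time. We know of no earlier lower bound on the number of instances that holds for all cutting rules.

Our simulation argument adapts the covering method of Fischer, Lynch and Merritt [10]. We combine it with binary search under erroneous answers [11], [12]. The new step is to make the gossip dynamics perform such a search, with link closures as the comparisons. The idea of falling back on one's own initial value comes from the Friedkin–Johnsen model, whose use for resilience is studied in [13].

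Section II sets up the model and the simulation tools. Section III proves the lower and upper bounds, and Section IV compares them.

## II. Consensus Network Model

Let $G=(V,E)$ be a simple connected graph with $n$ nodes, neighborhoods $\mathcal N_i$, and all degrees between $d\ge3$ and $\Delta$. Each link has an independent Poisson clock of rate one, so links are selected uniformly, as in the simulations of [1]. The network runs $K$ consecutive instances of duration $T$. The state of node $i$ at time $t$ of instance $k$ is $x_i^k[t]$. The initial states $x_i^k[0]=\gamma_i[k]$ are i.i.d., with law $\mu$ on $[0,1]$ and mean $\bar\gamma$.

**Monitored consensus protocol** (at a normal node $i$):

1) When link $ij$ ticks, node $i$ sends its state to $j$ if the link is open at $i$, and is silent otherwise. Node $j$ acts simultaneously. No other node hears the exchange.
2) The link becomes permanently *closed* at $i$ as soon as $i$ *flags* $j$, or $j$ is silent at a tick.
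3) At the tick, node $i$ replaces its state $x$ by $(x+z)/2$. Here $z$ is the received value if the link is open at $i$, and a *substitute* in $[0,1]$ otherwise.

A *rule* gives each node a program that chooses flags and substitutes from the node's own past observations. The programs may be randomized, may depend on $G,K,T$, and may flag at any time. They may also attach arbitrary unsigned messages to the values they send. A *cutting rule* uses the substitute $z=x$, so a closed link has no effect. This is the response used in [1]. An *anchoring rule* uses $z=\gamma_i[k]$.

### A. Data Injection Attack

The nodes in a set $V_s\subsetneq V$ are malicious and coordinated. At each tick they may send any value in $[0,1]$, with any attached message, or stay silent. They know $\mu$ and the rule. They may see the whole past of the network, but not future ticks or future data.

**Definition 1** *A rule is $\delta$-safe for $\mu$, where $0<\delta<1$, if the following holds for every $V_s$, every attack, and every link $ij$ between normal nodes. The probability that either of $i,j$ flags the other during the $K$ instances is at most $\delta$.*

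**Remark 1** *This is the false alarm guarantee of [1, Eq. (28)], required for all attacks. Our lower bounds use it only for the coalition formed by the other neighbors of $i$ and $j$, which has at most $2\Delta-2$ members. They do not cover rules that are safe only against smaller coalitions. Overhearing, signatures, reopened links and modified updates on open links are outside the model.*

On any graph, let $X_t$ denote the random walk that crosses each incident link at rate $1/2$. Its generator is
$$\mathcal Lf(v)=\tfrac12\sum_{w\sim v}\big(f(w)-f(v)\big).$$
For $V_s\neq\emptyset$, let $H_i$ be the expected time for the walk on $G$ to reach $V_s$ from $i$, and put $H=\max_iH_i$. This is also the time scale on which the attack of [1] takes effect. We use two standard facts.

**Fact 1** [14] *In a finite connected graph of unit resistors, ground a set $Z$ and inject a unit current at $i\notin Z$. The current flowing into $z\in Z$ equals the probability that the walk from $i$ first enters $Z$ at $z$.*

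**Fact 2** [15, Lemma 2.1] *If a martingale $M$ starts at $0$, has jumps of size at most $c$, and has predictable quadratic variation at most $v$, then $P(\sup_t|M_t|\ge x)\le2\exp(-x^2/(2v+2cx))$ for $x>0$.*

### B. Virtual Networks

A *virtual network* is a finite graph $\hat G$ with a map $\varphi$ to $V$ that sends the neighbors of each vertex $v$ injectively into $\mathcal N_{\varphi(v)}$. Vertex $v$ runs the program of node $\varphi(v)$. Its data are independent, with laws that may depend on $v$ and $k$.

Each link $e$ has its own clock and a *deadline* $\tau_e$, which is infinite unless specified. In instances $k>\tau_e$, both ends hear silence on $e$. For each link of $\varphi(v)$ with no counterpart at $v$, vertex $v$ has a separate clock and always hears silence. Let $\hat G_k$ be the graph of links with $\tau_e\ge k$. We call $e$ *flagged* if either end flags the other in some instance $k\le\tau_e$.

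**Lemma 1** *Let the rule be $\delta$-safe for a law $\mu'$. Suppose the data of the two ends of a link $vw$ have joint density $\rho$ with respect to $\mu'^{\otimes2K}$. Then*
$$P(vw\text{ is flagged})\le\min\big\{\delta\sup\rho,\ (\delta\,\mathbb E_{\mu'}\rho^2)^{1/2}\big\}.$$

*Proof.* Removing the deadline of $vw$ changes nothing before that deadline, so assume it has none. Suppose first that $\rho=1$. In $G$, let $i=\varphi(v)$ and $j=\varphi(w)$ be normal, and let their other neighbors be malicious. This coalition simulates all of $\hat G$ except $v$ and $w$. It uses the real links of $i$ and $j$ as the corresponding links of $v$ and $w$, and is silent where a link is missing or expired. A common neighbor of $i$ and $j$ may play two roles. The joint history of $i,j$ then has the same law as that of $v,w$, so the flag probability is at most $\delta$.

For general $\rho$, the data of $v,w$ are independent of all other randomness. The probability is therefore $\mathbb E_{\mu'}[\rho\,\mathbf 1\{\text{flagged}\}]$. Bound $\rho$ by its supremum, or apply the Cauchy–Schwarz inequality. □

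**Lemma 2** *Suppose each link of $\hat G$ is flagged with probability at most $\delta'$. Fix $k$ and a convex $\psi:[0,1]\to[0,1]$. Put $y_v(t)=\mathbb E\,\psi(x_v^k[t])$, and let $X$ be the walk on $\hat G_k$. For a cutting rule,*
$$y_v(T)\le\mathbb E_v\,y_{X_T}(0)+\Delta T\delta'.\tag{1}$$
*For any rule, (1) holds after adding the probability that $X$ visits, by time $T$, a vertex whose degree in $\hat G_k$ is less than that of its image in $G$.*

*Proof.* A tick of an unflagged link $vw$ of $\hat G_k$ increases $\psi(x_v)$ by at most $(\psi(x_w)-\psi(x_v))/2$. On a flagged link, the increase exceeds this by at most one. Ticks on missing or expired links do nothing under a cutting rule. Since ticks are independent of the past,
$$y_v'(t)\le(\mathcal Ly(t))(v)+\Delta\delta'$$
for almost every $t$. Hence $y_{X_t}(T-t)+\Delta\delta't$ is a submartingale, which gives (1). For a general rule the differential inequality holds at vertices of full degree. Stop the walk at its first visit to any other vertex and use $0\le y\le1$. □

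All our attacks have the following form. Start from $G-V_s$. For each link $is$ with $i$ normal and $s\in V_s$, attach to $i$ a tree whose root is mapped to $s$. Map the children of each tree vertex to distinct neighbors of its image, excluding the image of its parent. This allows at least $d-1$ children. Attacker $s$ privately simulates the tree and lets its root talk to $i$. The normal nodes then behave exactly as they do in this virtual network.

Write $|v|$ for the depth of $v$, with $|v|=0$ for roots and normal nodes. Set $b=\lfloor(d-1)/2\rfloor$, so that $b\ge d/4$.

**Lemma 3** *Let the trees have even depth $D$, and let links at normal nodes have no deadline. Suppose that in $\hat G_k$ each tree vertex of depth less than $D$ has at least $2b$ children if its depth is even, and at least $b$ if it is odd. Let $\sigma$ be the first time at which $|X_t|=D$.*

*(a) From any normal node, and for $0<\epsilon\le1$, with probability at least $1-\epsilon/4$,*
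$$t\le\Big(5H+\frac{320}d\Big)\ln\frac5\epsilon+\frac{80}d|X_t|\qquad\text{for all }t\le\sigma.\tag{2}$$

*(b) Let $1\le M\le D/2$. From a vertex of depth $D-1$ connected to its root, the walk reaches depth $D-2M$ before depth $D$ with probability at most $(2/3)^{M-1}$.*

*Proof.* Define $f=(2/3)^m$ at depth $2m$ and $f=\frac{17}{20}(2/3)^m$ at depth $2m+1$. At a normal node $i$, put $f=1+H_i/(4H)\le\frac54$. Then $f(v)\ge e^{-|v|/4}$ everywhere.

At normal nodes, $\mathcal Lf=-1/(4H)\le-f/(5H)$. The parent of a tree vertex of even depth has at most $\frac{51}{40}$ times its value, and this includes the roots. At non-leaf tree vertices that the walk can reach, we obtain
$$\frac{2\mathcal Lf}f\le\frac{11-12b}{40}\ \ \text{(even depth)},\qquad\frac{2\mathcal Lf}f\le\frac{9-11b}{51}\ \ \text{(odd depth)}.$$
Both bounds are at most $-b/40$, so $\mathcal Lf\le-df/320$ there. Optional stopping of $f(X_t)$ gives (b).

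Let $\theta_t$ be the time spent in the trees up to $t$. The process
$$f(X_t)\exp\Big(\frac{d\,\theta_t}{320}+\frac{t-\theta_t}{5H}\Big),$$
stopped at $\sigma$, is a nonnegative supermartingale with initial value at most $5/4$. With probability at least $1-\epsilon/4$ it never exceeds $5/\epsilon$. On this event, $t-\theta_t\le5H\ln(5/\epsilon)$, because $t-\theta_t$ grows only while $f(X_t)\ge1$. Also $d\,\theta_t/320\le\ln(5/\epsilon)+|X_t|/4$. Together these give (2). □

## III. Limits on Localization of Data Injection Attack

### A. Cutting Rules

A safe rule must tolerate a neighbor whose datum is atypical in a single instance. Our attacker simulates many such nodes, each atypical only once. It uses deadlines to put a fresh group of them in control of every instance.

**Proposition 1** *There is an absolute constant $C$ with the following property. Let a cutting rule be $\delta$-safe for $\mu$, let $V_s\ne\emptyset$, and let $0<\epsilon\le1/2$. Let $I_1,\dots,I_K\subseteq[0,1]$ be intervals with $\mu(I_k)\ge p>0$. If*
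$$T\ge C\Big(H\ln\frac1\epsilon+\frac1d\ln\frac K\epsilon\Big),\tag{3}$$
*then $V_s$ has an attack under which each link from $V_s$ to a normal node is closed with probability at most $\delta$, and*
$$\mathbb E\,\mathrm{dist}\big(x_i^k[T],I_k\big)\le\epsilon+\frac{\Delta T\delta}{p^2}\tag{4}$$
*for every normal $i$ and every $k\le K$.*

For example, if the data are fair bits, a single attacker can choose any sequence $\alpha[k]\in\{0,1\}$ and obtain $\mathbb E|x_i^k[T]-\alpha[k]|\le\epsilon+4\Delta T\delta$. Each neighbor misses it with probability at least $1-\delta$.

*Proof of Proposition 1.* Set
$$Q=8\lceil\log_2K\rceil+\lceil4\ln(4/\epsilon)\rceil,\qquad M=1+\lceil3\ln(1+2T/\epsilon)\rceil,\qquad D=24Q+2M.$$
Each tree is complete and $2b$-ary, of depth $D$. A vertex of odd depth less than $24Q$ is a *switch*. Call $b$ of its children *early* and the other $b$ *late*. Divide the first $24Q$ levels into $Q$ *rounds* of 24 levels, so that a downward path meets 12 switches in each round.

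Vertices of depth $0,24,\dots,24Q$ carry an integer pair $(u,h)$, equal to $(K,0)$ at the root. In the round below a vertex with pair $(u,h)$, every link from a switch to an early child has deadline $u-2^h$. A vertex at the end of that round receives the pair
$$\begin{cases}(u-2^h,\ h+1)&\text{if its path took an early child in the round},\\(u,\ \max\{h-1,0\})&\text{otherwise.}\end{cases}$$
A vertex of depth $24Q$ with pair $(u,h)$ gets the *label* $u$, and so do all its descendants. If a vertex has label $k\in\{1,\dots,K\}$, its datum in instance $k$ is drawn from $\mu$ conditioned on $I_k$. All other data have law $\mu$.

Fix $k$, and start the walk on $\hat G_k$ at a normal node. We show that $X_T$ has label $k$ with probability at least $1-\epsilon$.

*Step 1: a path with few errors has label $k$.* Consider a downward path from a root in $\hat G_k$. Early children are available only when $k\le u-2^h$, so $u\ge k$ along the path. Call a round a *miss* if early children are available but the path takes none. We claim that a path with at most $Q/4$ misses has label $k$.

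Let $\ell$ be the number of binary digits of $u-k$, with $\ell=0$ when $u=k$. It never increases. Put
$$\Phi=3\ell+|h-\ell+1|,$$
and note that lowering $\ell$ by one lowers $\Phi$ by at least two. A miss raises $\Phi$ by at most one. Any other round that starts with $\ell\ge1$ lowers $\Phi$ by at least one:

- If $h\ge\ell$, no early child is available, and $h$ moves one step toward $\ell-1$.
- If $h\le\ell-2$, an early child is taken, and $h$ again moves one step toward $\ell-1$.
- If $h=\ell-1$, an early child is taken, $h$ rises by one, and $\ell$ falls by at least one.

If $\ell\ge1$ at the root, then $\Phi=4\ell-1<Q/2$ there. Were $\ell$ still positive after all rounds, $\Phi$ would have fallen by at least $3Q/4-Q/4$ and become negative. This proves the claim.

*Step 2: the first leaf reached usually has label $k$.* Ground all leaves. For a tree vertex $w$ that the walk can reach, let $\omega(w)\ge1$ be the effective resistance from its parent to the ground through the subtree of $w$. Non-leaf vertices have at least two children at even depth and at least one at odd depth. Induction from the leaves gives $\omega\le1+4/2=3$ at even depth and $\omega\le1+3=4$ at odd depth.

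By Fact 1, the downward path to $X_\sigma$ is a Markov chain that picks each available child $w$ with probability proportional to $1/\omega(w)$. When early children are available, it picks a late one with probability at most $b/(b+b/3)=3/4$. Given the earlier rounds, a round is therefore a miss with probability at most $(3/4)^{12}<1/30$. Thus $\mathbb E\,16^{\#\text{misses}}\le(3/2)^Q$, and
$$P(\#\text{misses}>Q/4)\le(3/4)^Q\le\epsilon/4.$$

*Step 3: the walk arrives in time and stays.* We have $D\le O(\ln(K/\epsilon))+6\ln(1+T)$ and $480\ln(1+T)\le dT/2+O(1)$, with absolute constants. So the right side of (2) is at most
$$T/2+O\big(H\ln(1/\epsilon)+d^{-1}\ln(K/\epsilon)\big).$$
For large $C$, condition (3) and Lemma 3(a) give $P(\sigma>T)\le\epsilon/4$.

The expected number of departures from leaves by time $T$ is at most $T/2$. By Lemma 3(b), the probability that the walk returns to depth $24Q$ between $\sigma$ and $T$ is at most $(T/2)(2/3)^{M-1}\le\epsilon/4$. Hence $X_T$ has label $k$ with probability at least $1-\epsilon$.

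*Step 4: the rule rarely interferes.* Each vertex has at most one conditioned datum, so $\rho\le p^{-2}$ for every link. By Lemma 1, each link is flagged with probability at most $\delta/p^2$. For a link between a normal node and a root, $\rho=1$ and the bound is $\delta$. Finally, apply Lemma 2 with $\psi=\mathrm{dist}(\cdot,I_k)$. Since $y_w(0)=0$ whenever $w$ has label $k$, we obtain (4). □

**Remark 2** *For fixed $d$, the trees have size polynomial in $K$, $T$ and $1/\epsilon$. The attacker needs no information about the execution beyond its own exchanges.*

### B. General Rules

Other substitutes can disable the switches. However, when the data mean is unknown, an attacker can still add up small shifts along the depth of a tree.

**Proposition 2** *There is an absolute constant $C$ with the following property. Let a rule with arbitrary substitutes be $\delta$-safe for every Bernoulli law, and let the data be fair bits. If $V_s\ne\emptyset$ and $T\ge C(H+1/d)$, then $V_s$ has an attack under which each link from $V_s$ to a normal node is closed with probability at most $\delta$, and*
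$$\mathbb E\,x_i^k[T]-\frac12\ge\min\Big\{\frac18,\ \frac{dT}{1280}\sqrt{\frac{\ln(1/\delta)}K}\Big\}-\Delta T\delta^{1/3}\tag{5}$$
*for every normal $i$ and every $k\le K$.*

*Proof of Proposition 2.* Use trees of even depth $D$, without deadlines, in which every non-leaf vertex has the full degree of its image. Put $\eta=\frac14\sqrt{\ln(1/\delta)/K}$. Give vertex $v$ Bernoulli data with mean
$$q(v)=\tfrac12+\min\{\eta|v|,\tfrac14\}.$$
For any link, apply Lemma 1 with $\mu'$ equal to the data law of an end of smallest depth. Since $q(1-q)\ge3/16$,
$$\mathbb E_{\mu'}\rho^2\le(1+16\eta^2/3)^K\le\delta^{-1/3}.$$
So every link is flagged with probability at most $\delta^{1/3}$. For links at normal nodes, $\rho=1$ and the bound is $\delta$.

Let $\beta=\min\{1/4,\eta dT/160\}$, and take $D$ so large that $P(\sigma\le T)\le\beta/8$. By Lemma 3(a) with $\epsilon=1$, for large $C$ we have $|X_T|\ge dT/160$ with probability at least $3/4-\beta/8$. Lemma 2 with $\psi(x)=1-x$ gives
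$$\mathbb E\,x_i^k[T]-\tfrac12\ge(\tfrac34-\tfrac\beta8)\beta-\tfrac\beta8-\Delta T\delta^{1/3}\ge\tfrac\beta2-\Delta T\delta^{1/3},$$
which is (5). □

**Remark 3** *Bounds (4) and (5) become vacuous as $T\to\infty$ with $\delta$ fixed. For cutting rules that are $\delta$-safe for every Bernoulli law, with $\delta\le1/e$, this limit can be treated directly. In the last proof, replace each tree by a path with $D=3(n+\lceil\sqrt K\rceil)$ vertices. At least two thirds of the vertices in each component then have $q=3/4$, so the average of $q$ is at least $1/2+1/6$. Except with probability $|E|D\delta^{1/3}$, no link is flagged and the virtual network performs plain gossip. The mean of plain gossip converges to that average. For all sufficiently large $T$, the bias in every instance is therefore at least $1/8-|E|D\delta^{1/3}$. This bound tends to $1/8$ if $\delta$ decays exponentially in $K$, as it does in [1].*

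### C. A Matching Detector

The statistic of [1] compares a neighbor's last value with its first. We instead compare the neighbor's values with the observer's own initial value, using a family of time weights.

Let $Y$ be Poisson with mean $\Delta T/2$, and define
$$\pi_r=P(Y\ge r),\qquad g_r(t)=e^{-\Delta(T-t)/2}\,\frac{(\Delta(T-t)/2)^r}{r!}.$$
On $[0,T]$ we have $g_r\le\pi_r$ and $\frac\Delta2\int_0^Tg_r\,dt=\pi_{r+1}$. Set
$$R=\lceil4\Delta T+\log_2K\rceil,\qquad\lambda=\ln\frac{2n(\Delta+1)R}\delta,\qquad\nu=\sqrt{2\Delta K\lambda}+\Delta\lambda.$$
Let $A=3$ for cutting and $A=1$ for anchoring. Define thresholds by
$$B_R=K\pi_R,\qquad B_r=AB_{r+1}+6\pi_r\nu\quad(0\le r<R).$$

Write $z_{ij}^k[t]$ for the value $z$ that $i$ would use if link $ij$ ticked at time $t$ of instance $k$. After instance $m$, node $i$ computes
$$\xi_{ij}^r[m]=\frac\Delta2\sum_{k\le m}\ \sum_{\text{ticks }t\text{ of }ij\text{ in instance }k}g_r(t)\big(z_{ij}^k[t]-\gamma_i[k]\big).$$
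It flags $j$ if
$$|\xi_{ij}^r[m]|>B_{r+1}+\pi_r\nu\quad\text{for some }0\le r<R.\tag{6}$$
This test needs no extra messages, no knowledge of $\mu$, and no knowledge of $G$ beyond $n$ and $\Delta$.

**Proposition 3** *Under the test (6), for every $\mu$ on $[0,1]$, every $V_s$ and every attack, the following holds with probability at least $1-\delta$. No normal node flags a normal neighbor, and every normal $i$ satisfies*
$$\Big|\frac1K\sum_{k=1}^Kx_i^k[T]-\bar\gamma\Big|\le\frac\nu K\cdot\begin{cases}10\,e^{\Delta T}&\text{with cutting},\\7+3\Delta T&\text{with anchoring.}\end{cases}\tag{7}$$

*Proof of Proposition 3.* For normal $i$, let $S_i^0[m]=\sum_{k\le m}(x_i^k[T]-\bar\gamma)$. For $r\ge0$, let
$$S_i^{r+1}[m]=\frac\Delta2\sum_{k\le m}\int_0^Tg_r(t)\,(x_i^k[t]-\bar\gamma)\,dt,\qquad U_{ij}^r[m]=\frac\Delta2\sum_{k\le m}\int_0^Tg_r(t)\,(z_{ij}^k[t]-\bar\gamma)\,dt.$$
We have $g_r'=\frac\Delta2(g_r-g_{r-1})$, with $g_{-1}=0$, and $g_r(T)=\mathbf 1\{r=0\}$. The product rule for $g_r(t)(x_i^k[t]-\bar\gamma)$ and the definition of $\xi$ give
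$$S_i^r=\frac1\Delta\sum_{j\in\mathcal N_i}U_{ij}^r+\Big(1-\frac{|\mathcal N_i|}\Delta\Big)S_i^{r+1}+M_i^r,\qquad\xi_{ij}^r=U_{ij}^r+M_{ij}^r.\tag{8}$$
With $N_{ij}$ counting the ticks of $ij$, instance $k$ contributes to $M_i^r$ and $M_{ij}^r$, respectively,
$$g_r(0)(\gamma_i[k]-\bar\gamma)+\frac12\sum_{j\in\mathcal N_i}\int_0^Tg_r(t)\big(z_{ij}^k[t]-x_i^k[t-]\big)(dN_{ij}-dt),$$
$$-\pi_{r+1}(\gamma_i[k]-\bar\gamma)+\frac\Delta2\int_0^Tg_r(t)\big(z_{ij}^k[t]-\gamma_i[k]\big)(dN_{ij}-dt).$$
The attackers do not see the future, so the integrands are predictable. Over the concatenated instances, both processes are martingales with jumps at most $\Delta\pi_r/2$ and predictable quadratic variation at most $K\Delta\pi_r^2$. There are at most $n(\Delta+1)R$ of them. By Fact 2, with probability at least $1-\delta$, each stays within its bound $\pm\pi_r\nu$. We work on this event.

We show by downward induction on $r$ that $|S_i^r[m]|\le B_r$ for all normal $i$ and all $m\le K$. The case $r=R$ is immediate. Assume the claim for $r+1$ and fix $j\in\mathcal N_i$. Let $\kappa$ be the first instance after whose test the link is closed at $i$, or $\infty$ if there is none.

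If $m\le\kappa$, then either $m=1$ or the link passed the test after instance $m-1$. One instance changes $U_{ij}^r$ by at most $\pi_{r+1}\le\pi_r\nu$. By (6) and (8),
$$|U_{ij}^r[m]|\le B_{r+1}+3\pi_r\nu.$$
Now let $m>\kappa$. With cutting,
$$U_{ij}^r[m]-U_{ij}^r[\kappa]=S_i^{r+1}[m]-S_i^{r+1}[\kappa],$$
which has size at most $2B_{r+1}$. With anchoring, $\xi_{ij}^r$ is constant after instance $\kappa$, so $|U_{ij}^r[m]-U_{ij}^r[\kappa]|\le2\pi_r\nu$. In every case, $|U_{ij}^r[m]|\le AB_{r+1}+5\pi_r\nu$. The first identity in (8) now gives $|S_i^r[m]|\le B_r$, completing the induction.

Suppose $i$ and $j$ are normal and their link is open throughout the first $m$ instances. Then $U_{ij}^r[m]=S_j^{r+1}[m]$, so $|\xi_{ij}^r[m]|\le B_{r+1}+\pi_r\nu$, and likewise with $i$ and $j$ exchanged. By induction on $m$, neither ever flags the other.

It remains to bound $B_0=A^RK\pi_R+6\nu\sum_{r<R}A^r\pi_r$. The first term is at most
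$$K\,2^{-R}\,\mathbb E\,6^Y=K\,2^{-R}e^{5\Delta T/2}\le1.$$
The sum is at most $\frac32\mathbb E\,3^Y=\frac32e^{\Delta T}$ when $A=3$, and at most $1+\Delta T/2$ when $A=1$. Since $\nu\ge1$, this gives (7). □

## IV. Number of Instances Required

Let $G$ be $d$-regular with $d\ge3$, fix a single attacker $s$, and put $\delta=(50dT)^{-3}$. Call a rule *successful* if it is $\delta$-safe for every $\mu$ and
$$\Big|\frac1K\sum_{k=1}^K\mathbb E\,x_i^k[T]-\bar\gamma\Big|\le\frac1{10}$$
for every $\mu$, every attack by $s$, and every normal $i$. Let $K_{\rm cut}$ be the least $K$ for which a successful cutting rule exists. Let $K_{\rm any}$ be the least $K$ for which any successful rule exists.

**Corollary 1** *There are absolute constants $c,C>0$ such that, if $T\ge CH$, then*
$$e^{c\,dT}\le K_{\rm cut}\le e^{3dT},\qquad c\,(dT)^2\ln(dT)\le K_{\rm any}\le C\,d\,(dT)^2\ln(dT).$$
*The last bound is attained by an anchoring rule.*

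*Proof.* The walk returns to $s$ after $n$ jumps on average, and each jump takes mean time $2/d$. Hence $H\ge2(n-1)/d$ and $dT\ge Cn$.

For the lower bounds, use fair bits. If $\ln K\le c\,dT$, Proposition 1 applies with $I_k=\{1\}$ and $\epsilon=1/4$. It gives a bias of at least $1/4-4dT\delta>1/10$. If $K\le c(dT)^2\ln(dT)$, Proposition 2 gives a bias of at least $1/8-1/50>1/10$.

For the upper bounds, take $K$ to be the integer part of the stated value. Then $\lambda=O(\ln(dT))$, since $d<n\le dT$. For large $C$, the right side of (7) is at most $1/20$. The exceptional event adds at most $\delta$ to the expected bias. □

The constants are not optimized, so these results describe growth rates rather than thresholds for small networks. Anchoring also has a price: once a link is closed, the normal nodes need not reach exact agreement.

In summary, the false alarm guarantee of [1] can be extended to arbitrary attackers with no extra communication. In the setting of Corollary 1, however, every cutting rule with this guarantee lets a single attacker control a number of instances that is exponential in $dT$, and hence at least exponential in $n$. Changing only the thresholds and the response to a flag makes that number polynomial. The best constant in the exponent remains open, as does the case of rules that need only be safe against smaller coalitions.
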